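# A geometric series gives the label-noise variance of random feature regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Label noise can make a wider network generalize worse. Xue, Whitecross and Mirzasoleiman explained this effect with a closed-form limit for the noise-dependent variance of random feature ridge regression. Their proof combines spectral norm estimates for two random matrices, the Marchenko–Pastur law, and an integral against its density. In this work, we give a short proof that needs none of these. After a classical change of basis, the variance is governed by one linear system, and a geometric sequence solves this system up to a vanishing residual. Checking the residual takes only the variance of an average of independent terms, and summing the sequence gives the formula. The proof is self-contained and covers every width ratio and every positive ridge parameter.

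## 1 Introduction

Random feature regression is a standard model for studying how network size affects generalization. Yang et al. [14] showed that, for a two-layer linear network with a random first layer, the bias decreases with width while the variance is unimodal. Xue, Whitecross and Mirzasoleiman [13] added label noise to this model. Their main theorem computes the resulting extra term in the variance, which accounts for the rise of the test loss at large widths.

The formula is elementary, involving a single square root. Its derivation, however, passes through the entire limiting spectrum of a random matrix. One may ask whether the formula can be reached directly.

In this work, we show that it can, and make the following contributions:

- We prove Theorem 1 of [13] in full without invoking any result from random matrix theory. The only facts we use about Gaussian vectors are their rotation invariance and their moments up to order four.
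- We show that the limit equals $\sigma_0^2\big(\sqrt\gamma\,r-\lambda_0\sum_{k\ge1}r^{2k}\big)$, where $r$ is the root of a quadratic. This explains the square root in the formula.
- At no extra cost, we obtain $L^1$ convergence before averaging over the inputs and the first layer. This gives convergence both in expectation and in probability.

## 2 Related Work

**Bias and variance of random feature models.** The model and its scaling come from [14]. The theorem we reprove is due to [13], where it is Theorem 1 (Theorem 3.1 in the conference version). Related models with $n$ proportional to $d$ are analyzed in [1, 2, 9], using more substantial random matrix theory.

**Ridge regression and the Marchenko–Pastur law.** The integral in [13] can be avoided by differentiating the Stieltjes transform of the Marchenko–Pastur law, as is done for ordinary ridge regression in [4]. This shortens the last step, but still requires the law and the reduction to it. A short proof of the law is given by Yaskov [15]. It uses martingale concentration, rank-one resolvent updates, and a self-consistent equation.

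**Bidiagonal matrix models.** Our change of basis is Golub–Kahan bidiagonalization [7]. Its action on Gaussian matrices is classical [5, 10, 12]. Lemma 3 is that known fact, and we include its proof. The idea that the reduced matrix has nearly constant entries near its corner is also known. Closest to our argument are Duy [6], who derives the Marchenko–Pastur law this way through moments, spectral measures and Stieltjes inversion, and Deift and Trogdon [3], who combine the bidiagonal model with that law to analyze conjugate gradients. Geometric solutions of constant tridiagonal systems are textbook material [11], as is bounding the error of a linear system by its residual. Our contribution is to apply these ideas directly to the ridge system, so that one residual accounts for the randomness of both the data and the features.

## 3 A Geometric Sequence Can Replace the Spectrum

### 3.1 The Variance Caused by Label Noise

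**Setting.** We use the model of [13]. The inputs are the columns $x_i\sim\mathcal N(0,I_d/d)$ of $X\in\mathbb R^{d\times n}$. The labels are $y=X^\top\theta+\epsilon$, with $\theta\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The first layer $W\in\mathbb R^{p\times d}$ has $\mathcal N(0,1/d)$ entries. All these draws are independent. Fitting the second layer by ridge regression with parameter $\lambda>0$ gives the predictor

$$
f(x)=x^\top Ay,\qquad A:=W^\top(WXX^\top W^\top+\lambda I)^{-1}WX .
$$

On a clean test example, label noise contributes the following term to the risk (see Appendix A.1):

$$
\mathbf{Variance}_{\rm noise}=\frac{\sigma^2}{d}\,\mathbb E\|A\|_F^2 .
$$

**Theorem 1** (Xue, Whitecross and Mirzasoleiman [13])**.** *Fix $\lambda_0>0$ and $\sigma_0\ge0$, and set $\lambda=\frac nd\lambda_0$ and $\sigma^2=\frac nd\sigma_0^2$. Suppose $n,d,p\to\infty$ with $n/d\to\infty$ and $p/d\to\gamma\in[0,\infty)$. Then $\mathbf{Variance}_{\rm noise}\to\sigma_0^2v$, where*

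$$
v=\frac12\left(\gamma+2\lambda_0+1-\frac{\gamma^2+(3\lambda_0-2)\gamma+2\lambda_0^2+3\lambda_0+1}{\sqrt{\gamma^2+(2\lambda_0-2)\gamma+\lambda_0^2+2\lambda_0+1}}\right). \tag{1}
$$

The proof is in Appendix A.2. It establishes the stronger statement $\mathbb E\big|\frac{\sigma^2}{d}\|A\|_F^2-\sigma_0^2v\big|\to0$, with no condition on how fast $n/d$ grows.

The growth of this term with width is read from plots in [13]. We verify it in Appendix A.3.

**Corollary 2.** *For each $\lambda_0>0$, the quantity $v$ is strictly increasing in $\gamma$.*

### 3.2 Where the Geometric Sequence Comes From

Let $K=\frac dnWXX^\top W^\top$. By symmetry, it is enough to test the model in one input direction $e_1$. The variance is then $\sigma_0^2\,\mathbb E[h^\top Kh]$, where $h$ solves

$$
(K+\lambda_0I)h=We_1 .
$$

In suitable bases, $W$ is bidiagonal with entries tending to $\sqrt\gamma$ and $-1$. The system therefore approaches the recurrence

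$$
(1+\gamma+\lambda_0)h_k=\sqrt\gamma\,(h_{k-1}+h_{k+1})\quad(k\ge1),\qquad h_0:=1,
$$

which has a decaying solution $h_k=r^k$. The proof substitutes this fixed sequence into the random system and checks that the residual vanishes.

## 4 Discussion and Future Work

The table shows what becomes of each ingredient of the original proof.

| Ingredient in [13] | In this work |
|---|---|
| Spectral norm concentration of $\frac dnXX^\top$ | Variance of a scalar sample mean |
| Limit of the largest singular value of $W$ | Not needed |
| Perturbation expansion of a product of inverses | The inequality $\sqrt s/(s+\lambda_0)\le1/(2\sqrt{\lambda_0})$ |
| Marchenko–Pastur law | Reflections, and the mean and variance of $\chi^2$ |
| Integral against the limiting density | A geometric series |

We also do not rederive the Marchenko–Pastur law along the way, since no eigenvalue distribution enters the argument.

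The change of basis relies on the Gaussian assumption of Theorem 1, so other weight distributions would need further work. It would be interesting to find an equally explicit vector for finite $n/d$, where the sampling error no longer vanishes.

## A Theoretical Results

**Notations.** We write $e_1,e_2,\dots$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean norm. For a random vector $\xi$, let $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. Limits are taken in the regime of Theorem 1. In particular, $p/d$ is bounded and $p/n\to0$.

### A.1 The Noise Term in the Risk

For an independent test input $x\sim\mathcal N(0,I_d/d)$, the prediction error is $x^\top\big((AX^\top-I)\theta+A\epsilon\big)$. Averaging its square gives

$$
\mathbf{Risk}=\frac1d\,\mathbb E\|AX^\top-I\|_F^2+\frac{\sigma^2}{d}\,\mathbb E\|A\|_F^2 .
$$

The first term is the risk with clean labels, and the second is $\mathbf{Variance}_{\rm noise}$.

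### A.2 Proof of Theorem 1

**Reduction to one direction.** Let $K=\frac dnWXX^\top W^\top$ and $R=(K+\lambda_0I)^{-1}$. Then $AA^\top=\frac dnW^\top RKRW$, so

$$
\frac{\sigma^2}{d}\|A\|_F^2=\frac{\sigma_0^2}{d}\sum_{j=1}^dY_j^2,\qquad Y_j:=\|K^{1/2}RWe_j\| .
$$

Permuting the columns of $W$ together with the rows of $X$ preserves both $K$ and the law of $(W,X)$. Hence the $Y_j$ are identically distributed, and

$$
\mathbb E\Big|\frac{\sigma^2}{d}\|A\|_F^2-\sigma_0^2v\Big|\le\sigma_0^2\,\mathbb E|Y_1^2-v| . \tag{2}
$$

It suffices to show that $Y_1\to\sqrt v$ in $L^2$.

**Lemma 3** (classical [5, 10])**.** *There are orthogonal matrices $U,Q$, depending only on $W$, such that $Qe_1=e_1$ and the $p\times d$ matrix $UWQ$ has the form*

$$
UWQ=\begin{pmatrix}a_1&-b_1&&\\&a_2&-b_2&\\&&\ddots&\ddots\end{pmatrix},\qquad a_k,b_k\ge0,
$$

*where $d\,a_k^2\sim\chi^2_{p-k+1}$ and $d\,b_k^2\sim\chi^2_{d-k}$ for every entry that fits in the matrix.*

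*Proof.* Apply a reflection [8] on the left that sends the first column to $a_1e_1$, where $a_1$ is its length. The reflection depends only on that column, so the other columns still have i.i.d. $\mathcal N(0,1/d)$ entries.

Next apply a reflection on the right, acting on columns $2,\dots,d$, that sends the rest of the first row to $(-b_1,0,\dots,0)$, where $b_1$ is its length. This reflection depends only on those $d-1$ entries, so the lower right $(p-1)\times(d-1)$ block still has i.i.d. $\mathcal N(0,1/d)$ entries. By construction, $d\,a_1^2\sim\chi_p^2$ and $d\,b_1^2\sim\chi^2_{d-1}$.

Repeat on this block until no rows or no columns remain. The later reflections act only on rows $2,\dots,p$ and columns $3,\dots,d$, so they preserve the first row and column. No right reflection moves $e_1$. ∎

Replace $(W,X)$ by $(UWQ,Q^\top X)$. This changes $K$ to $UKU^\top$ and $We_1$ to $UWe_1$, so $Y_1$ is unchanged. Given $W$, the matrix $Q^\top X$ has the same law as $X$. We may therefore assume that $W$ is the bidiagonal matrix of Lemma 3, with $X$ still Gaussian and independent of it. In particular, $We_1=a_1e_1$.

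We pad $W$ and $K$ with zeros, so that they and $R=(K+\lambda_0I)^{-1}$ act on $\ell^2$. Accordingly, $a_k$ and $b_k$ are zero when out of range. With $e_0:=0$, define the bounded operator $T$ by

$$
Te_k=(1+\gamma)e_k-\sqrt\gamma\,(e_{k-1}+e_{k+1}),\qquad k\ge1 .
$$

**Lemma 4.** *We have $a_1\to\sqrt\gamma$ in $L^2$. Moreover, $\|(K-T)u\|_{L^2}\to0$ for every fixed vector $u$ with $\sum_k|u_k|<\infty$.*

*Proof.* The variable $\chi_m^2/d$ has mean $m/d$ and variance $2m/d^2$. Thus $\mathbb Ea_k^4$ and $\mathbb Eb_k^4$ are bounded by a constant $C$, uniformly in $k$ and the dimensions. Also, for fixed $k$, we have $a_k^2\to\gamma$ and $b_k^2\to1$ in $L^2$. Since $(s-t)^4\le(s^2-t^2)^2$ for $s,t\ge0$, it follows that $a_k\to\sqrt\gamma$ and $b_k\to1$ in $L^4$.

The matrix $G=WW^\top$ satisfies

$$
Ge_k=(a_k^2+b_k^2)e_k-a_kb_{k-1}e_{k-1}-a_{k+1}b_ke_{k+1}.
$$

By Cauchy–Schwarz, $\|(G-T)e_k\|_{L^2}$ is uniformly bounded and tends to zero for each fixed $k$.

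Given $W$, the matrix $K$ is the average of $n$ independent copies of $zz^\top$, where $z\sim\mathcal N(0,G)$. Here $\mathbb Ez_j^4=3\,\mathbb E(a_j^2+b_j^2)^2\le12C$, so

$$
\|(K-G)e_k\|_{L^2}^2=\frac1n\sum_{j=1}^p\mathbb E\,\mathrm{Var}(z_jz_k\mid W)\le\frac1n\sum_{j=1}^p\mathbb E[z_j^2z_k^2]\le\frac{12Cp}{n}\to0 .
$$

Hence $\|(K-T)e_k\|_{L^2}$ is also uniformly bounded and tends to zero for each $k$. By dominated convergence for series,

$$
\|(K-T)u\|_{L^2}\le\sum_k|u_k|\,\|(K-T)e_k\|_{L^2}\to0 .\qquad∎
$$

**The geometric sequence.** Put

$$
c=1+\gamma+\lambda_0,\qquad D=\sqrt{c^2-4\gamma},\qquad r=\frac{2\sqrt\gamma}{c+D},\qquad u=(r,r^2,r^3,\dots).
$$

Since $c>2\sqrt\gamma$, we have $D>0$ and $0\le r<1$. From $r^2=(c-D)/(c+D)$ we get $cr=\sqrt\gamma\,(1+r^2)$. The first coordinate of $(T+\lambda_0I)u$ is therefore $cr-\sqrt\gamma\,r^2=\sqrt\gamma$. For $k\ge2$, its $k$-th coordinate is $r^{k-1}\big(cr-\sqrt\gamma\,(1+r^2)\big)=0$. That is,

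$$
(T+\lambda_0I)u=\sqrt\gamma\,e_1 . \tag{3}
$$

Taking the inner product with $u$ gives

$$
u^\top Tu=\sqrt\gamma\,r-\frac{\lambda_0r^2}{1-r^2}
=\frac{c-D}{2}\Big(1-\frac{\lambda_0}{D}\Big)
=\frac12\Big(c+\lambda_0-\frac{D^2+c\lambda_0}{D}\Big)=v . \tag{4}
$$

The last equality holds because $D^2$ is the radicand in (1) and $D^2+c\lambda_0$ is the numerator above it.

**The residual.** By (3) and Lemma 4,

$$
\rho:=(K+\lambda_0I)u-We_1=(K-T)u+(\sqrt\gamma-a_1)e_1\to0\quad\text{in }L^2 .
$$

We have $RWe_1=u-R\rho$. Since $K$ is positive semidefinite and $\sqrt s/(s+\lambda_0)\le1/(2\sqrt{\lambda_0})$ for $s\ge0$,

$$
\big|Y_1-\sqrt{u^\top Ku}\,\big|\le\|K^{1/2}R\rho\|\le\frac{\|\rho\|}{2\sqrt{\lambda_0}}\to0\quad\text{in }L^2 .
$$

Finally, Lemma 4 and (4) give $u^\top Ku\to v$ in $L^2$. Thus $v\ge0$, and $\sqrt{u^\top Ku}\to\sqrt v$ in $L^2$ because $(\sqrt s-\sqrt t)^2\le|s-t|$. Hence $Y_1\to\sqrt v$ in $L^2$, and the right side of (2) tends to zero. This proves Theorem 1. ∎

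### A.3 Proof of Corollary 2

Let $t=(c-D)/2\ge0$, the smaller root of $x^2-cx+\gamma$. This polynomial equals $-\lambda_0$ at $x=1$, so $s:=1-t$ lies in $(0,1]$. The equation for $t$ rearranges to $\gamma=t+\lambda_0t/(1-t)$. Hence $s$ is strictly decreasing in $\gamma$, and $D=c-2t=s+\lambda_0/s$. By (4),

$$
v=(1-s)\Big(1-\frac{\lambda_0s}{s^2+\lambda_0}\Big),\qquad
\frac{\mathrm dv}{\mathrm ds}=-\frac{s^2(s^2+\lambda_0)+2\lambda_0^2(1-s)}{(s^2+\lambda_0)^2}<0 .
$$

Therefore $v$ is strictly increasing in $\gamma$. ∎
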